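# When Does Near-Maximum Likelihood Imply Representational Similarity? An Eckart–Young Theorem for Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear identifiability theorems compare softmax models with identical output distributions. Trained models are usually too narrow to reproduce their data, and they maximize the likelihood only approximately. We prove that, for high-dimensional data, approximate maximization is enough. Suppose that labels follow a softmax of a latent vector, of which the input is an arbitrary noisy observation. Suppose also that the label features satisfy a log-Sobolev inequality and that independent latents are nearly orthogonal. Then, among all nonlinear models of width $M$, the best log-likelihood is attained, up to a vanishing error, by the top $M$ principal components of the posterior mean of the latent. Under a mild spectral gap, every nearly optimal model encodes the leading components linearly on most inputs. Any two such models therefore have similar embeddings, even when both are far from the data in KL divergence. The result needs no Gaussianity and no restriction on the models, and it holds for vocabularies of polynomial size. It covers widths up to nearly the square of the latent dimension, and this range is optimal.

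## 1 Introduction

Separately trained networks often have embeddings that are close to linear images of one another [3, 4]. Identifiability theory gives a partial explanation: under a diversity condition, softmax models with the same conditional distribution have linearly equivalent representations [3, 5, 6]. Nielsen et al. [1] showed that this explanation is fragile, since two models can have nearly zero loss and unrelated embeddings. That paper and its sequel [2] recover guarantees from stronger distances between log-probabilities. Likelihood training does not minimize those distances, and the KL bound in [2] degrades with the inverse of the smallest predicted probability.

There is a second obstacle. A model of limited width generally cannot represent the data distribution [7]. In that case even the exact minimizer of the loss is generically nonlinear in the latent variables [8]. The most that training can deliver is a likelihood close to the best one available at the given width. This leads to our question: **when must all models with nearly the best likelihood at their width learn the same representation?**

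We answer it with an analogue of the Eckart–Young theorem for cross-entropy. A model can gain no more likelihood than a linear projection of the latent does, and it pays for any failure to encode that projection linearly.

The paper is organized around the following contributions.

- High dimension alone does not suffice: clustered labels allow nearly perfect models with unrelated embeddings (Section 3).
- For connected label features, we determine the optimal likelihood at each width and the form of every nearly optimal embedding (Theorem 4.4).
- We bound the dissimilarity of two models by their excess losses (Corollary 4.5). We also show that closeness to a teacher in KL implies similarity, with no lower bound on probabilities (Corollary 4.6).
- We give examples in which the models are similar although their KL divergence from the data is unbounded, and we show that the range of widths is sharp (Section 5).

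## 2 Model Class and Likelihood

**Model class.** Inputs $x\in\mathcal X$ have law $\mu$, and labels carry a base probability measure $\pi$. A model of width $M$ consists of a measurable embedding $f$ and a measurable unembedding $g$, both with values in $\mathbb R^M$. It predicts
$$
p_{f,g}(dy\mid x)=e^{h(x,y)}\pi(dy),\qquad h(x,y)=f(x)\cdot g(y)-\log\int e^{f(x)\cdot g}\,d\pi .
$$
We require only that the normalizer be finite. For uniform $\pi$ on $k$ labels, this is the class studied in [1]. When $\pi$ is the law of a second view, it is the large-batch form of contrastive learning [9].

**Data.** Fix a probability space $(\mathcal Y,\nu)$ and a conditional density $L(x,y)$ with respect to $\nu$. We treat two settings together.

- *All labels.* Here $\pi=\nu$ and $p_{\mathcal D}(dy\mid x)=L(x,y)\nu(dy)$.
- *A sampled vocabulary.* Here $y_1,\dots,y_k$ are independent draws from $\nu$, the measure $\pi$ is uniform on these $k$ labels, and $p_{\mathcal D}(y_j\mid x)\propto L(x,y_j)$. If all these weights vanish, we take the uniform law.

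**Likelihood.** The *gain* $J(f,g)=\mathbb E_{p_{\mathcal D}}h$ is the improvement in log-likelihood over predicting $\pi$. Thus
$$
d_{\mathrm{KL}}(p_{\mathcal D},p_{f,g})=\mathbb E_x\,\mathrm{KL}\big(p_{\mathcal D}(\cdot\mid x)\,\|\,\pi\big)-J(f,g).
$$
Let $J_M^*$ be the supremum of the gain at width $M$. A model of that width is *$\varepsilon$-optimal* if $J(f,g)\ge J_M^*-\varepsilon$.

**Representational similarity.** For embeddings of widths $M\le M'$, the mean canonical correlation $m_{\mathrm{CCA}}$ is the sum of their canonical correlations divided by $M$. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Nearly Optimal Models Can Be Dissimilar When Labels Form Clusters

The construction in [1] rearranges clusters in models with almost deterministic predictions. The same mechanism works for diffuse predictions in any dimension.

Let $y=(z,\sigma)$ and $x=(\xi,\sigma')$. Under $\mu\otimes\nu$, the vector $z$ is standard Gaussian in $\mathbb R^n$, $\xi$ is uniform on the unit sphere, the signs $\sigma,\sigma'$ are uniform, and all four are independent. Take $\pi=\nu$ and
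$$
L(x,y)\propto\exp\big(\sqrt2\,\beta\,\xi\cdot z\;\mathbf 1[\sigma=\sigma']\big).
$$
This is a softmax model of width $2n$. Its unembedding, $\sqrt2(z,0)$ or $\sqrt2(0,z)$ according to $\sigma$, is isotropic and sub-Gaussian.

**Proposition 3.1.** *There are two models of width $n+1$, each at KL divergence $\beta^2/(1+e^{\beta^2})$ from these data, whose embeddings have $m_{\mathrm{CCA}}=1/(n+1)$.*

*Proof.* Take
$$
f=(\sqrt2\beta\xi,\ \beta^2\sigma'/2),\quad g=(z,\sigma),\qquad
f'=(\sqrt2\beta\sigma'\xi,\ \beta^2\sigma'/2),\quad g'=(\sigma z,\sigma).
$$
The data and both models give the event $\sigma\ne\sigma'$ probability $1/(1+e^{\beta^2})$. Off this event, they have the same law for $z$. On it, the data have law $N(0,I)$ and the models have law $N(\pm\sqrt2\beta\xi,I)$, at divergence $\beta^2$. Finally, $\xi$, $\sigma'\xi$ and $\sigma'$ are mutually uncorrelated. ∎

A positive result must therefore exclude label distributions that split into separate pieces.

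## 4 When Near-Maximum Likelihood Implies Representational Similarity

### 4.1 Conditions on the Data

**Assumption 4.1.** There are features $v:\mathcal Y\to\mathbb R^d$ and $u:\mathcal X\to\mathbb R^d$, and numbers $K,B\ge1$ and $0<\eta\le1$, with the following properties.

1. *Connected labels.* Under $\nu$, the vector $v$ has mean zero and identity covariance. It satisfies the log-Sobolev inequality
$$
\mathbb E[F^2\log F^2]-\mathbb E F^2\log \mathbb EF^2\le2K\,\mathbb E|\nabla F|^2
$$
for all locally Lipschitz $F=F(v)$.
2. *Bounded information.* For all $x$, $\int L(x,\cdot)^2d\nu\le e^B$ and $|u(x)|^2\le B$.
3. *Nearly orthogonal inputs.* For independent $x,x'$, $\ \mathbb E\exp(|u(x)\cdot u(x')|/\eta)\le2$.

Condition 1 holds with an absolute $K$ for the Gaussian and for the isotropic uniform laws on a sphere or cube. It also holds for every centered isotropic $\sqrt K$-Lipschitz image of a Gaussian [10]. Condition 3 allows discrete or clustered inputs.

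Put $\Lambda=KB+\log(M/\eta)$. The next quantity measures how much nonlinear dependence is visible at width $M$.

**Definition 4.2.** For a kernel $F(x,y)$, let
$$
\|F\|_{[M]}=\sup_\Pi\Big(\mathbb E_x\|(\Pi F)(x,\cdot)\|^2_{L^\Lambda(\nu)}\Big)^{1/2},
$$
where $\Pi$ ranges over orthogonal projections of $L^2(\mu)$ of rank at most $M+1$, acting on $x$. Set
$$
D(x,y)=L(x,y)-1-u(x)\cdot v(y),\qquad \omega=\Lambda^5M^{1/4}\eta+\|D\|_{[M]}.
$$

With exponent $2$ in place of $\Lambda$, the quantity $\|D\|_{[M]}$ would be the Euclidean norm of the top $M+1$ singular values of $D$. The full $L^2$ norm of $D$ may be exponentially large in $B$.

Our theorem applies whenever $\omega$ is small. For the following broad class, this requires no separate assumption on $D$.

**Proposition 4.3 (Latent softmax data).** *Let $v$ satisfy condition 1. Let $(x,\theta)$ have any joint law such that $|\theta|\le\beta$, where $\beta\ge1$, and $\mathbb E\exp(|\theta\cdot\theta'|/\eta)\le2$ for an independent copy $\theta'$. Given $(x,\theta)$, draw $y$ with density proportional to $e^{\theta\cdot v(y)}$ with respect to $\nu$. Then Assumption 4.1 holds with*
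$$
u(x)=\mathbb E[\theta\mid x],\qquad B=2K\beta^2 .
$$
*If $\Lambda^5\eta\le c$, then $\omega\le C\Lambda^5M^{1/4}\eta$.*

If $x$ determines $\theta$, these data come from a teacher with embedding $\theta$ and unembedding $v$. Otherwise they are a mixture of softmaxes, which need not be representable at any finite width.

### 4.2 An Eckart–Young Theorem for the Likelihood

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E\,uu^\top$, with $\lambda_i=0$ for $i>d$. Write $P_m$ for the projection onto the top $m$ eigenvectors and $P_S$ for the projection onto a subspace $S$. We measure decoding errors by the Huber loss
$$
H_\tau(r)=\max_{|\varphi|\le\tau}\big(\varphi\cdot r-|\varphi|^2\big)=
\begin{cases}|r|^2/4,&|r|\le2\tau,\\ \tau|r|-\tau^2,&|r|>2\tau.\end{cases}
$$

**Theorem 4.4.** *Suppose that Assumption 4.1 holds and $\omega\le c$. Put $\delta=C\Lambda\sqrt\omega$ and $\tau=c/\sqrt{K\Lambda}$. For $\pi=\nu$, the following statements hold.*

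*(i) The optimal gain satisfies*
$$
\Big|J_M^*-\frac12\sum_{i\le M}\lambda_i\Big|\le\delta .
$$

*(ii) For every model $(f,g)$ of width $M$, there are a subspace $S\subseteq\mathbb R^d$ of dimension at most $M$, a linear map $A:\mathbb R^M\to S$, and a set $\mathcal X_0$ of probability at least $1-\delta$ on which $f$ is bounded, such that*
$$
J(f,g)\ \le\ \frac12\,\mathbb E|P_Su|^2-\mathbb E\big[H_\tau(P_Su-Af);\,\mathcal X_0\big]+\delta . \tag{1}
$$

*For a sampled vocabulary of size $k\ge d\,e^{C\Lambda}$, both statements hold with probability at least $1-\eta$, simultaneously for all models.*

In particular, every $\varepsilon$-optimal model satisfies
$$
\frac12\Big(\sum_{i\le M}\lambda_i-\mathbb E|P_Su|^2\Big)+\mathbb E\big[H_\tau(P_Su-Af);\,\mathcal X_0\big]\le\varepsilon+2\delta . \tag{2}
$$
Both terms on the left are nonnegative. The first is the cost of choosing the wrong subspace. The second is the cost of encoding it nonlinearly.

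*Proof sketch.* Exponential tilts of $\nu$ in nearly orthogonal directions act almost linearly on every kernel of low rank. After a few labels are downweighted, the gain at $x$ is therefore close to $h_0(x)+u(x)\cdot h_1(x)$, where $h_0=\int h\,d\pi$ and $h_1=\int hv\,d\pi$. The vector $h_1$ is essentially linear in $f$, so it lies in a subspace $S$ of dimension at most $M$.

We now replace the data by a different conditional law. It uses the tilt $P_Su$, perturbed against the part of $P_Su$ that is not linearly predictable from $f$. The model has almost the same gain under the new law. That gain cannot exceed the relative entropy of the new law, which gives (1). The full proof is in Appendices A–D. ∎

### 4.3 Bounding Dissimilarity by the Excess Loss

We work under the conclusions of Theorem 4.4. When two widths appear, $\Lambda$ and $\delta$ refer to the larger. Proofs are in Appendix E.

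**Corollary 4.5 (Nearly optimal models are similar).** *Let $(f,g)$ and $(f',g')$ be $\varepsilon$-optimal at widths $M\le M'$. Let $m\le M$ satisfy $\gamma:=1-\lambda_{M+1}/\lambda_m>0$, and put*
$$
\mathcal E=C(\varepsilon+\delta)(\gamma^{-1}+K\Lambda).
$$
*There are linear maps $A,A'$ and a set $\mathcal X'$ of probability at least $1-2\varepsilon-6\delta$ such that*
$$
\mathbb E|P_mu-\mathbf 1_{\mathcal X'}Af|^2\le\mathcal E,\qquad \mathbb E|P_mu-\mathbf 1_{\mathcal X'}A'f'|^2\le\mathcal E .
$$
*Conditionally on $\mathcal X'$,*
$$
m_{\mathrm{CCA}}(f,f')\ \ge\ \frac{m-1}{M}-\frac{3\mathcal E}{M\lambda_m}.
$$

No gap between consecutive eigenvalues is required. Some decay is needed when $M<d$, because a flat spectrum makes many subspaces equally good.

**Corollary 4.6 (Closeness in KL implies similarity).** *Let the data come from a teacher $(\theta,v)$ as in Proposition 4.3, with $\theta$ a function of $x$. If a model of width $M\ge d$ has $d_{\mathrm{KL}}(p_{\theta,v},p_{f,g})\le\varepsilon$, then*
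$$
\mathbb E\big[H_\tau(\theta-Af);\,\mathcal X_0\big]\le\varepsilon+2\delta
$$
*for some linear map $A$ and some $\mathcal X_0$ of probability at least $1-\delta$.*

For comparison, if $\pi=\nu$, $v$ is Gaussian and $g=v$, then $d_{\mathrm{KL}}=\frac12\mathbb E|\theta-f|^2$ exactly. In the quadratic range of $H_\tau$, Corollary 4.6 loses a factor of two against this identity while allowing any unembedding.

## 5 Examples

### 5.1 Models Far from the Data Can Be Forced to Agree

Let $v$ satisfy condition 1 with a fixed $K$. Let $\theta$ have independent coordinates $\pm\sqrt{\lambda_i}$ with uniform signs, where
$$
\lambda_i\propto i^{-\alpha},\qquad 0<\alpha<3/4,\qquad \sum_{i\le d}\lambda_i=\log d.
$$
Let $x$ be any observation that determines $\theta$. Fix $0<t<1$ and consider widths $M=\lfloor td\rfloor\le M'\le d$. Implied constants in this example depend on $K,\alpha,t$.

Hoeffding's inequality allows $\eta=C(\sum_i\lambda_i^2)^{1/2}$. Hence $\Lambda\asymp\log d$ and $\delta\le d^{-\Omega(1)}$, and a vocabulary of polynomial size suffices. Every model of width $M$ has
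$$
d_{\mathrm{KL}}(p_{\mathcal D},p_{f,g})\ge J_d^*-J_M^*=\Omega(\log d).
$$
Now take $m=\lfloor(1-(\log d)^{-1/2})M\rfloor$. Then $\gamma\gtrsim(\log d)^{-1/2}$ and $M\lambda_m\asymp\log d$. By Corollary 4.5, any two $\varepsilon$-optimal models satisfy
$$
m_{\mathrm{CCA}}(f,f')\ge1-O(\varepsilon)-o(1)
$$
outside a fraction $2\varepsilon+o(1)$ of the inputs. The excess loss $\varepsilon$ can be a constant independent of $d$ and $k$.

### 5.2 The Guarantees End at Quadratic Width

Take $\pi=\nu$, $v\sim N(0,I_d)$ and $\beta^2=\log d$. Let $\xi$ be uniform on the unit sphere and let $\sigma$ be an independent uniform sign. In both examples below, $\eta\asymp\beta^2/\sqrt d$. So for every fixed $a>0$, Theorem 4.4 applies with $\delta\le d^{-\Omega(1)}$ at all widths $M\le d^{2-a}$.

**The optimal gain.** Let $\theta=\sigma\beta\xi$ and $x=\xi$. Then $u=0$, so every model of width at most $d^{2-a}$ gains at most $o(1)$. At width $d(d+1)/2$, the unembedding $vv^\top$ represents $N(0,I+\beta^2\xi\xi^\top)$. Its gain is $\frac12\beta^2-\frac12\log(1+\beta^2)$, which diverges.

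**The embedding.** Let $\theta=\beta\xi$ and $x=(\xi,\sigma)$. Put $\varrho=\tau/\beta$ and $s=1+\varrho\sigma$. Consider the model of width $d(d+3)/2$ given by
$$
f=\big(s\theta,\ \tfrac12(1-s)\xi\xi^\top\big),\qquad g=(v,\ vv^\top).
$$
It differs from the teacher only in having variance $1/s$ along $\xi$. Hence
$$
d_{\mathrm{KL}}=-\tfrac14\log(1-\varrho^2)=O(\log^{-2}d).
$$
Let $A$ be any linear map and $A_1$ its block acting on the first component of $f$. The part of $\theta-Af$ that is odd in $\xi$ is $\theta-sA_1\theta$, and
$$
(1+\varrho)\big(\theta-(1-\varrho)A_1\theta\big)-(1-\varrho)\big(\theta-(1+\varrho)A_1\theta\big)=2\varrho\,\theta .
$$
Thus $|\theta-Af|\ge\tau$ at one of the four inputs $(\pm\xi,\pm1)$. On every set of probability at least $7/8$, the expected Huber loss is at least $\tau^2/32\asymp1/\log d$. Corollary 4.6 therefore cannot hold at this width with a polynomially small $\delta$.

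## 6 Discussion

**Limitations.** The constants are not optimized, so the results are asymptotic. The vocabulary must be large compared with the width and with $e^B$. This regime is closer to contrastive learning and retrieval than to next-token prediction, where predictions are sharply peaked. We analyze the population likelihood and the last layer, and we do not show that training finds a nearly optimal model.

**Unembeddings.** Our conclusions concern embeddings. Suppose that $\pi=\nu$ is the marginal law of $y$. Renormalizing $e^h$ over $x$ then gives a model of $x$ given $y$, with embedding $(g,1)$ and width $M+1$. By Jensen's inequality, its gain is at least $J(f,g)$. If the hypotheses also hold with $x$ and $y$ exchanged, (1) constrains $g$ in the same way.

**Identifiability and robustness.** The results of [3, 5, 6, 11] require an exact match of distributions. The bounds of [1, 2] apply to much more general data than ours, but need control of log-probabilities. Klindt et al. [12] prove approximate linear identifiability for an alignment objective, with Gaussian latents, approximately whitened embeddings and matching dimensions. Theorem 4.4 concerns the cross-entropy itself and allows non-Gaussian data, unconstrained models and insufficient width. It is consistent with [8]: the optimal embedding need not be exactly linear, but in our regime its nonlinear part is small.

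**Likelihood and low-rank approximation.** The closest antecedent is the work of Huang et al. [13] and Xu et al. [14]. They show that softmax models learn the top singular functions of the data in a local regime, where input and label are almost independent. Here the information may diverge, so a local expansion of the KL divergence is unavailable. Baptista et al. [15] reduce contrastive learning to low-rank approximation for Gaussian data and linear encoders. Ganea et al. [16] apply Eckart–Young to the squared error of log-probabilities and describe the cross-entropy optimum by entropy maximization. Our comparison law is an approximate certificate for that duality.

**Sources of the method.** The latent model of Proposition 4.3 is related to those of Arora et al. [17] and Zimmermann et al. [11]. Linearization of inner-product kernels in high dimension goes back to El Karoui [18]. We iterate a moment inequality of Aida and Stroock [19] in the manner of Adamczak and Wolff [20]. The label weights in Appendix D come from a regularized form of Maronna's scatter estimator [21].

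**Conclusion and outlook.** For connected, high-dimensional label distributions, likelihood and limited width together determine the leading part of the embedding up to a linear map. The width constraint that prevents a model from fitting the data also prevents it from exploiting nonlinear encodings. Extending the theorem to hierarchically clustered labels is a natural next step. Proposition 3.1 suggests that one linear map per cluster will be needed.

## Appendix A Notation and Exponential Tilts

Put $R=e^\Lambda$. We always have $\Lambda^5\eta\le c$. By taking $c$ small, we may assume that $\Lambda$ exceeds any fixed constant. We repeatedly use
$$
K,B\le\Lambda,\qquad M,\ e^{KB}\le R,\qquad \Lambda/R\le\Lambda\eta\le\omega .
$$
The symbol $\|\cdot\|_q$ denotes the $L^q(\nu)$ norm, and $|\cdot|$ denotes the Euclidean norm of a vector or tensor. Unless stated otherwise, $\mathbb E$ averages over inputs.

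The log-Sobolev inequality has three standard consequences [10, 19]:
$$
\int e^{a\cdot v}d\nu\le e^{K|a|^2/2},\qquad \mathrm{Var}_\nu F\le K\|\nabla F\|_2^2,
$$
$$
\|F\|_q^2\le\|F\|_2^2+K(q-2)\|\nabla F\|_q^2\qquad(q\ge2).
$$
Let $W(v)$ be smooth and tensor-valued. Apply the third inequality to $|W|$ and the second to each coordinate of $W$. This gives
$$
\|W\|_\Lambda\le\Big|\int W\,d\nu\Big|+\sqrt{K\Lambda}\,\|\nabla W\|_\Lambda . \tag{3}
$$

For $|a|\le2\sqrt B$ and $|\varphi|\le\tau$, define
$$
\Phi(a)=\log\int e^{a\cdot v}d\nu,\qquad L_a=e^{a\cdot v-\Phi(a)},\qquad t=\varphi\cdot(v-\nabla\Phi(a)),
$$
$$
T_{a,\varphi}=L_a(1-t),\qquad D_{a,\varphi}=T_{a,\varphi}-1-(a-\varphi)\cdot v .
$$
Then $\int L_at\,d\nu=0$ and $\int T_{a,\varphi}\,d\nu=1$. Since $0\le\Phi(a)\le K|a|^2/2$, we have $\|L_a\|_q\le R^{2q}$. For a unit vector $b$, convexity gives $|a|\,b\cdot\nabla\Phi(a)\le\Phi(a+|a|b)$. Hence $|\nabla\Phi(a)|\le2K|a|\le4\sqrt{K\Lambda}$.

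Let $\bar t$ be $t$ clipped to $[-\frac12,\frac12]$. For an absolute constant $C_1$, put
$$
\bar T_{a,\varphi}=\min(L_a,R^{C_1})(1-\bar t),\qquad \bar D_{a,\varphi}=\bar T_{a,\varphi}-1-(a-\varphi)\cdot v .
$$
Write $\mathrm{Ent}(T)=\int(T\log T-T+1)\,d\nu$.

**Lemma A.1.** *If $C_1$ is large enough and the constant in $\tau$ is small enough, then $\|T_{a,\varphi}-\bar T_{a,\varphi}\|_2\le R^{-30}$ and*
$$
\mathrm{Ent}(\bar T_{a,\varphi})\le\int T_{a,\varphi}\,a\cdot v\,d\nu-\Phi(a)+\int L_at^2\,d\nu+R^{-30}.
$$

*Proof.* We drop the subscripts on $T$ and $\bar T$. For small $c$, we have $|\varphi\cdot\nabla\Phi(a)|\le\frac14$. Clipping therefore occurs with probability at most
$$
R^{-C_1}+2e^{-1/(32K\tau^2)}\le2R^{-C_1}.
$$
Elsewhere, $\log(1-t)\le-t$ gives
$$
\bar T\log\bar T-\bar T+1\le T\log L_a-L_at+L_at^2-T+1 .
$$
Since $\bar T\le2L_a$, both sides, as well as $T$ and $\bar T$, have $L^4$ norm at most $R^{C}$, with $C$ independent of $C_1$. Integrate, use Hölder's inequality on the clipping event, and take $C_1$ large. ∎

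## Appendix B Tilts Act Linearly on Kernels of Low Rank

**Lemma B.1.** *Let $\theta(x)$ and $\varphi(x)$ be random vectors on any probability space, with*
$$
|\theta|^2\le B,\qquad \mathbb E e^{|\theta(x)\cdot\theta(x')|/\eta}\le2,\qquad|\varphi|\le\tau,\qquad|\mathbb E\,\varphi\varphi^\top|\le4\eta .
$$
*Let $a=Q\theta$ for a fixed matrix $Q$ of operator norm at most $2$. Then $\|D_{a,\varphi}\|_{[M]}\le C\Lambda^5M^{1/4}\eta$.*

*Proof.* Let $\Pi$ have rank $n\le2M$ and kernel $\Pi(x,x')$. Then $\mathbb E\,\Pi(x,x')^2=\mathbb E\,\Pi(x,x)=n$. For a tensor-valued $U(x)$, put $|U|_\Pi=(\mathbb E|\Pi U|^2)^{1/2}$. Cauchy–Schwarz gives
$$
|U|_\Pi^2=\mathbb E\big[\Pi(x,x')\langle U(x),U(x')\rangle\big]\le\sqrt n\,\big(\mathbb E\langle U(x),U(x')\rangle^2\big)^{1/2}, \tag{4}
$$
$$
|\Pi U(x)|\le\Pi(x,x)^{1/2}\,|U|_\Pi . \tag{5}
$$
Applying a fixed linear map to $U$ multiplies $|U|_\Pi$ by at most its operator norm.

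Regard $W_x=(\Pi D_{a,\varphi})(x,\cdot)$ as a function of $v$. Since $a$ and $\varphi$ are bounded, derivatives in $v$ commute with $\Pi$. We have
$$
\nabla^jT_{a,\varphi}=L_a\Big[(1-t)a^{\otimes j}-\sum_{i=1}^ja^{\otimes(i-1)}\otimes\varphi\otimes a^{\otimes(j-i)}\Big]. \tag{6}
$$
Its integral $U_j$ against $\nu$ is the bracket with $t$ set to zero. In particular, $U_0=1$ and $U_1=a-\varphi$, so $W_x$ and $\nabla W_x$ have mean zero.

Iterate (3) up to order $r=\lceil\Lambda^2\rceil$ and use $\sqrt{K\Lambda}\le\Lambda$:
$$
\big(\mathbb E\|W_x\|_\Lambda^2\big)^{1/2}\le\sum_{j=2}^{r-1}\Lambda^j|U_j|_\Pi+\Lambda^r\big(\mathbb E\|\nabla^rW_x\|_\Lambda^2\big)^{1/2}. \tag{7}
$$

*The sum.* Put $\chi=\theta(x)\cdot\theta(x')$ and $\zeta=\varphi(x)\cdot\varphi(x')$. For $q\ge1$, we have $\mathbb E|\chi|^q\le(2q\eta)^q$. Also $|\zeta|\le1$ and $\mathbb E\zeta^2=|\mathbb E\varphi\varphi^\top|^2\le16\eta^2$. Hölder's inequality and $\eta^{-1/\Lambda}\le e$ give, for $j\ge2$,
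$$
\mathbb E\,\zeta^2\chi^{2j-2}\le(16\eta^2)^{1-1/\Lambda}(4j\Lambda\eta)^{2j-2}\le(4j\Lambda\eta)^{2j}.
$$
The last bound also holds for $\mathbb E\chi^{2j}$. Apply (4) to each of the $j+1$ terms of $U_j$, replacing $a$ by $\theta$ at a cost of at most $2^j$. We obtain
$$
|U_j|_\Pi\le M^{1/4}(Cj\Lambda\eta)^{j/2}.
$$
The sum in (7) is thus at most $M^{1/4}\sum_{j\ge2}(C\Lambda^5\eta)^{j/2}\le C\Lambda^5M^{1/4}\eta$.

*The remainder.* The function $Y_x=L_a(1+|t|)$ satisfies $\|Y_x\|_\Lambda\le e^{C\Lambda^2}$. By (4)–(6), at each $v$,
$$
|\nabla^rW_x|\le\Pi(x,x)^{1/2}(r+1)2^rn^{1/4}\Big(\mathbb E\big[Y_{x_1}^2Y_{x_2}^2(\chi^{2r}+\chi^{2r-2})\big]\Big)^{1/4},
$$
where now $\chi=\theta(x_1)\cdot\theta(x_2)$ for independent $x_1,x_2$. Apply Minkowski's inequality in $L^{\Lambda/4}(\nu)$, together with
$$
\|Y_{x_1}^2Y_{x_2}^2\|_{\Lambda/4}\le\|Y_{x_1}\|_\Lambda^2\|Y_{x_2}\|_\Lambda^2.
$$
The last term of (7) is then at most $e^{C\Lambda^2}(\Lambda^4\eta)^{(r-1)/2}$. For small $c$, this is at most $1/R\le\eta$. ∎

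**Proof of Proposition 4.3.** We have $L(x,\cdot)=\mathbb E[L_\theta\mid x]$ and $\|L_\theta\|_2^2\le e^{2K\beta^2}$. Conditions 2 and 3 follow from Jensen's inequality.

Moreover, $D=\mathbb E[D_{\theta,0}\mid x]$. A projection $\Pi$ onto functions of $x$ extends to an orthogonal projection of the same rank on functions of $(x,\theta)$, and $\Pi D=\Pi D_{\theta,0}$. Apply Lemma B.1 on this larger space. ∎

**Lemma B.2.** *Let $\dim S\le M$ and $a=P_Su$. Let $\varphi(x)\in S$ satisfy $|\varphi|\le\tau$ and $|\mathbb E\varphi\varphi^\top|\le4\eta$. Then each of the following is at most $C\Lambda\omega$:*
$$
\mathbb E\Big|\int L\,a\cdot v\,d\nu-|a|^2\Big|,\qquad
\mathbb E\big|\Phi(a)-\tfrac12|a|^2\big|,
$$
$$
\mathbb E\big(\mathrm{Ent}(\bar T_{a,\varphi})-\tfrac12|a|^2+\varphi\cdot a-|\varphi|^2\big)_+ .
$$

*Proof.* For any kernel $F$ and any $b(x)\in S$ with $|b|\le\Lambda$,
$$
\mathbb E\Big|\int F\,b\cdot v\,d\nu\Big|\le\Lambda\|F\|_{[M]}. \tag{8}
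$$
To see this, absorb the sign into $b$ and project onto the span of its coordinates, which has dimension at most $M$. Then use $\|b\cdot v\|_2=|b|$.

Taking $F=D$ proves the first bound. Taking $F=D_{sa,0}$ and using Lemma B.1 gives
$$
\mathbb E\big|a\cdot\nabla\Phi(sa)-s|a|^2\big|\le C\Lambda\omega\qquad(0\le s\le1).
$$
Integration over $s$ proves the second.

Finally, (8) shows that, up to errors of mean absolute value at most $C\Lambda\omega$,
$$
\int T_{a,\varphi}\,a\cdot v\,d\nu\approx(a-\varphi)\cdot a,\qquad
\int L_at^2d\nu=\int(T_{a,0}-T_{a,\varphi})\,\varphi\cdot v\,d\nu\approx|\varphi|^2 .
$$
Substitute these and the second bound into Lemma A.1. ∎

## Appendix C Finite Vocabularies

Write $L^\pi$ for the density of the data with respect to $\pi$. Thus $L^\pi=L/\int L\,d\pi$ when the denominator is positive. Put $I(x)=\int L^\pi\log L^\pi d\pi$.

Let $\mathcal C$ be the class of functions $y\mapsto\mathbb E[\psi(x)F(x,y)]$, where $\mathbb E\psi^2\le1$ and $F$ is either $D$ or $\bar D_{a(x),\varphi(x)}$. Here $a,\varphi$ are any measurable maps with $|a|\le2\sqrt B$ and $|\varphi|\le\tau$.

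**Definition C.1.** The measure $\pi$ is *regular* if the following hold.

**(R1)** There is a set $\mathcal X_1$ with $\mu(\mathcal X_1^c)\le1/R$ and $\mathbb E[I;\mathcal X_1^c]\le1/R$, on which $|\int L\,d\pi-1|\le R^{-30}$ and $\int L^2d\pi\le R^5$.

**(R2)** The integrals under $\pi$ and $\nu$ differ by at most $R^{-30}$ for each of the functions
$$
(|W|-s)_+,\qquad \bar T_{a,\varphi}\log\bar T_{a,\varphi}-\bar T_{a,\varphi},\qquad b\cdot v,\qquad(|b\cdot v|-R)_+ ,
$$
where $W\in\mathcal C$, $0\le s\le1$, $|a|\le2\sqrt B$, $|\varphi|\le\tau$ and $|b|\le1$.

**(R3)** With $a=P_Mu$, we have $\mathbb E|\int F\,d(\pi-\nu)|\le1/R$ for $F=L\,a\cdot v$ and for $F=L_a$.

The measure $\nu$ is regular, with $\mathcal X_1=\mathcal X$.

**Lemma C.2.** *A sampled vocabulary of size $k\ge dR^C$ is regular with probability at least $1-1/R$.*

*Proof.* **(R1).** By Markov's inequality, with probability at least $1-2R^{-2}$,
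$$
\mathbb E\int L^2d\pi\le R^3,\qquad\mathbb E\Big(\int L\,d\pi-1\Big)^2\le R^3/k .
$$
Define $\mathcal X_1$ by the two pointwise conditions in (R1). Then $\mu(\mathcal X_1^c)\le R^{-2}+R^{63}/k\le2R^{-2}$.

Inputs with $\int L\,d\pi<\frac12$ have probability at most $4R^3/k$ and satisfy $I\le\log k$. All other inputs satisfy
$$
I\le\log\Big(4\int L^2d\pi\Big)\le6\Lambda+R^{-5}\int L^2d\pi .
$$
Hence $\mathbb E[I;\mathcal X_1^c]\le1/R$.

**(R2).** We bound expected Rademacher averages. By [22], applying a fixed $\ell$-Lipschitz function to pairs of functions gives an average at most $\sqrt2\,\ell$ times the sum of the two original averages.

Affine functions of $v$ whose coefficient vectors have norm at most $R$ have average at most $CR\sqrt{d/k}$. Both $\bar T_{a,\varphi}$ and $\bar T_{a,\varphi}\log\bar T_{a,\varphi}$ are $R^C$-Lipschitz functions of the affine pair $(\log L_a,t)$. These classes, and the class of all $\pm\bar D_{a,\varphi}$, therefore have average at most $R^C\sqrt{d/k}$. Averaging over $x$ against $\psi$ does not increase this bound, because $\mathbb E|\psi|\le1$.

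The part of $\mathcal C$ generated by $D$ has average at most $\|D\|_{L^2(\mu\otimes\nu)}/\sqrt k\le R/\sqrt k$, by Cauchy–Schwarz. A further contraction handles the positive parts. By symmetrization, the largest deviation in (R2) has expectation at most $R^C\sqrt{d/k}$.

**(R3).** Each row of the two kernels has $L^{3/2}(\nu)$ norm at most $R^C$. By [23], an empirical mean of $k$ copies of $X$ has expected absolute error at most $Ck^{-1/3}\|X\|_{3/2}$.

For a large enough exponent in $k\ge dR^C$, Markov's inequality shows that (R2) and (R3) each fail with probability at most $R^{-2}$. ∎

The next lemma allows test kernels that are controlled essentially only in $L^1$. This is necessary because cross-entropy penalizes very negative logits only linearly.

**Lemma C.3.** *Let $\pi$ be regular. Let $G(x,y)$ have rank at most $M+1$, with $|G|\le R^{18}$ and $\int|G(x,\cdot)|\,d\pi\le1$ for all $x$. Let $\bar F$ be $D$, or $\bar D_{a,\varphi}$ with $a,\varphi$ as in Lemma B.1. Then*
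$$
\mathbb E\Big|\int\bar FG\,d\pi\Big|\le C\omega .
$$

*Proof.* Absorb the signs into the rows of $G$. Let $F$ be the corresponding unclipped kernel, $D$ or $D_{a,\varphi}$, so that $\|F\|_{[M]}\le C\omega$. Let $\Pi$ project onto the span of the columns of $G$. Put
$$
W=\Pi F,\qquad\bar W=\Pi\bar F,\qquad s(x)=e^{40}\|W_x\|_\Lambda,\qquad\rho(x)=\Pi(x,x)^{1/2}.
$$
Then
$$
\mathbb E\int\bar FG\,d\pi=\mathbb E\int\bar WG\,d\pi\le\mathbb Es+R^{18}\,\mathbb E\int(|\bar W_x|-s(x))_+\,d\pi . \tag{9}
$$

Rows with $\rho(x)=0$ contribute nothing. For the others, $\psi=\Pi(x,\cdot)/\rho(x)$ has unit norm, so $\bar W_x/\rho(x)\in\mathcal C$. Using the rank-one projection onto $\psi$ in Definition 4.2 gives $s(x)/\rho(x)\le e^{40}\|F\|_{[M]}\le1$. By (R2),
$$
\int(|\bar W_x|-s(x))_+d\pi\le\rho(x)R^{-30}+\|\bar W_x-W_x\|_2+\int(|W_x|-s(x))_+d\nu .
$$
We have $\mathbb E\rho\le\sqrt{M+1}\le R$. Lemma A.1 gives $\mathbb E\|\bar W_x-W_x\|_2\le R^{-30}$. The last integral vanishes if $s(x)=0$, and otherwise is at most
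$$
\|W_x\|_\Lambda^\Lambda/s(x)^{\Lambda-1}\le R^{-20}\|W_x\|_\Lambda .
$$
Thus (9) is at most $C\|F\|_{[M]}+2R^{-11}\le C\omega$. ∎

## Appendix D Proof of Theorem 4.4

By Lemma C.2 and $1/R\le\eta$, it suffices to treat a regular $\pi$. We first prove (ii).

If $J(f,g)<0$, take $S=\{0\}$ and let $\mathcal X_0$ be a large enough sublevel set of $|f|$. Assume from now on that $J(f,g)\ge0$. Let $j(x)=\int L^\pi h\,d\pi$. Then $j\le I$, and $I\le6\Lambda$ on $\mathcal X_1$.

**Step 1: Downweight the outlying labels.** Put
$$
z(x)=\Big(f(x),\,-\log\int e^{f(x)\cdot g}d\pi\Big),\qquad \hat g=(g,1),
$$
so that $h=z\cdot\hat g$. Choose a set $\mathcal Y_0$ on which $g$ is bounded, with $\pi(\mathcal Y_0^c)\le\frac12R^{-16}$. Choose $\epsilon_0>0$ so small that
$$
\mathcal X_2=\{x\in\mathcal X_1:\epsilon_0|z(x)|^2\le1\}
$$
has probability at least $1-2/R$.

For a positive definite matrix $\Gamma$, define
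$$
w_\Gamma=\mathbf 1_{\mathcal Y_0}\min\big(1,\ R^9(\hat g^\top\Gamma^{-1}\hat g)^{-1/2}\big).
$$
The map $\Gamma\mapsto\epsilon_0\mathrm{Id}+\int w_\Gamma^2\hat g\hat g^\top d\pi$ is continuous. It preserves the compact convex set of symmetric matrices between $\epsilon_0\mathrm{Id}$ and $\epsilon_0\mathrm{Id}+\int_{\mathcal Y_0}\hat g\hat g^\top d\pi$. By Brouwer's theorem it has a fixed point $\Gamma$. Write $w=w_\Gamma$.

Taking a trace gives $\int w^2\hat g^\top\Gamma^{-1}\hat g\,d\pi\le M+1$. The integrand equals $R^{18}$ wherever $0<w<1$. Hence $\pi(w<1)\le R^{-16}$.

Put $\tilde h=wh$ and $N(x)=1+\int|\tilde h|\,d\pi$. On $\mathcal X_2$, Cauchy–Schwarz gives
$$
\tilde h^2\le R^{18}z^\top\Gamma z\le R^{18}\Big(1+\sup_y|\tilde h|\int|\tilde h|\,d\pi\Big).
$$
It follows that $|\tilde h|\le R^{18}N$. Thus Lemma C.3 applies to $G=\mathbf 1_{\mathcal X_2}\tilde h/N$.

**Step 2: Linearize the gain.** Put $h_0=\int\tilde h\,d\pi$ and $h_1=\int\tilde h\,v\,d\pi$.

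We have $h-\tilde h\le\mathbf 1[w<1]\,h_+$ and $\int h_+^4d\pi\le24\int e^hd\pi=24$. On $\mathcal X_2$, Hölder's inequality and (R1) therefore give
$$
\int L^\pi(h-\tilde h)\,d\pi\le CR^{5/2}R^{-4}\le1/R,\qquad
\Big|\int(L^\pi-L)\tilde h\,d\pi\Big|\le R^{-12}N .
$$
Consequently,
$$
j\le h_0+u\cdot h_1+e_{\mathcal D}+2N/R,\qquad e_{\mathcal D}:=\Big|\int D\tilde h\,d\pi\Big|. \tag{10}
$$

By convexity, $e^{\tilde h}\le we^h+1-w$, so $\int e^{\tilde h}d\pi\le1+R^{-16}$. Apply Young's inequality $T\tilde h\le T\log T-T+e^{\tilde h}$ with $T=\bar T_{a,\varphi}$, and use (R2). This gives
$$
h_0+(a-\varphi)\cdot h_1\le\mathrm{Ent}(\bar T_{a,\varphi})+e_{a,\varphi}+1/R,\qquad e_{a,\varphi}:=\Big|\int\bar D_{a,\varphi}\tilde h\,d\pi\Big|. \tag{11}
$$
For $a,\varphi$ as in Lemma B.1, Lemma C.3 gives
$$
\mathbb E\big[(e_{\mathcal D}+e_{a,\varphi})/N;\,\mathcal X_2\big]\le C\omega . \tag{12}
$$

**Step 3: Bound the logits on most inputs.** Use (11) with $a=2u$ and $\varphi=0$. The clipping gives $\mathrm{Ent}(\bar T_{2u,0})\le C\Lambda$. Combining this with twice (10) eliminates $h_1$:
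$$
2j\le h_0+C\Lambda+2e_{\mathcal D}+e_{2u,0}+4N/R .
$$
Since $\int\tilde h_+d\pi\le\int e^hd\pi=1$, we also have $N\le3-h_0$. Define
$$
\mathcal X_0=\big\{x\in\mathcal X_2:\ 2e_{\mathcal D}+e_{2u,0}\le N/4,\ \ j\ge-\Lambda/\sqrt\omega\big\}.
$$
The preceding two inequalities imply
$$
N\le C\Lambda/\sqrt\omega\qquad\text{on }\mathcal X_0 . \tag{13}
$$
Since $J(f,g)\ge0$, we have $\mathbb Ej_-\le\mathbb Ej_+\le7\Lambda$. Markov's inequality, (12) and (R1) now give
$$
\mu(\mathcal X_0^c)\le C\sqrt\omega,\qquad\mathbb E[j;\mathcal X_0^c]\le C\Lambda\sqrt\omega . \tag{14}
$$
The embedding $f$ is bounded on $\mathcal X_0$, because $\mathcal X_0\subseteq\mathcal X_2$.

**Step 4: Choose the subspace.** Put
$$
\bar g=\frac{\int wg\,d\pi}{\int w\,d\pi},\qquad A_0=\int w\,v\,(g-\bar g)^\top d\pi .
$$
Since $\tilde h=w\,f\cdot(g-\bar g)+w\,h_0/\int w\,d\pi$, we have
$$
h_1=A_0f+h_0\,\frac{\int wv\,d\pi}{\int w\,d\pi}.
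$$
For a unit vector $b$, (R2) and $(|s|-R)_+\le s^2/(4R)$ give
$$
\Big|\int w\,b\cdot v\,d\pi\Big|\le2R^{-30}+R\,\pi(w<1)+\frac1{4R}\le\frac1R .
$$
Hence $|h_1-A_0f|\le2N/R$. Let $S$ be the range of $A_0$, and put $a=P_Su$. Then $(u-a)\cdot A_0f=0$.

**Step 5: Choose the decoder.** Let $A:\mathbb R^M\to S$ minimize $\mathbb E[H_\tau(a-Af);\mathcal X_0]$. A minimizer exists because the objective is continuous and coercive on the finite-dimensional space of functions $\mathbf 1_{\mathcal X_0}Af$. Put
$$
r=a-Af,\qquad\alpha=\mathbf 1_{\mathcal X_0}\min\big(\tfrac12,\tau/|r|\big),\qquad\varphi=\alpha r .
$$
On $\mathcal X_0$, we have $\varphi=\nabla H_\tau(r)$ and $\varphi\cdot r-|\varphi|^2=H_\tau(r)$. Since $\varphi\in S$, the first-order condition is
$$
\mathbb E\,\varphi f^\top=0 . \tag{15}
$$
It implies $\mathbb E[\alpha aa^\top]=\mathbb E[\alpha rr^\top]+\mathbb E[\alpha(Af)(Af)^\top]$. Therefore
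$$
0\preceq\mathbb E\,\varphi\varphi^\top\preceq\mathbb E[\alpha rr^\top]\preceq P_S\Sigma P_S .
$$
Condition 3 gives $|\Sigma|^2=\mathbb E(u(x)\cdot u(x'))^2\le16\eta^2$. Thus $|\mathbb E\varphi\varphi^\top|\le4\eta$, and Lemmas B.1 and B.2 apply to $(a,\varphi)$.

**Step 6: Combine the estimates.** By (10), (11) and Step 4, on $\mathcal X_0$,
$$
j\le\mathrm{Ent}(\bar T_{a,\varphi})+\varphi\cdot A_0f+e_{\mathcal D}+e_{a,\varphi}+C\Lambda N/R .
$$
Integrate over $\mathcal X_0$. The second term vanishes by (15). By (12) and (13), the last three terms contribute at most $C\Lambda\sqrt\omega$. Lemma B.2 and (14) then give
$$
J(f,g)\le\tfrac12\mathbb E|a|^2-\mathbb E\big[\varphi\cdot a-|\varphi|^2\big]+C\Lambda\sqrt\omega .
$$
By (15), $\mathbb E\,\varphi\cdot a=\mathbb E\,\varphi\cdot r$. The middle expectation is therefore $\mathbb E[H_\tau(r);\mathcal X_0]$. This proves (ii).

**Proof of (i).** The upper bound follows from (ii), since $\mathbb E|P_Su|^2\le\sum_{i\le M}\lambda_i$.

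For the lower bound, put $a=P_Mu$. Take $f=\mathbf 1_{\mathcal X_1}a$ and $g=P_Mv$, written in the eigenbasis and padded with zeros if $M>d$. The gain is zero off $\mathcal X_1$. On $\mathcal X_1$,
$$
j=\frac{\int L\,a\cdot v\,d\pi}{\int L\,d\pi}-\Phi(a)-\log\int L_a\,d\pi .
$$
Use (R1), (R3), the inequality $\log s\le s-1$, and the first two bounds of Lemma B.2. They give
$$
J(f,g)\ge\tfrac12\mathbb E[|a|^2;\mathcal X_1]-C\Lambda\omega\ge\frac12\sum_{i\le M}\lambda_i-\delta .\qquad∎
$$

## Appendix E Proofs of the Corollaries

**Proof of Corollary 4.5.** The quantities $\Lambda,\omega,\delta$ are nondecreasing in the width, and $\tau$ is nonincreasing. So (2) holds for both models with the parameters of the wider one. We argue for $f$. The argument for $f'$ is the same, with a gap at least $\gamma$.

Put $\varepsilon'=\varepsilon+2\delta$ and $\Sigma_+=(\Sigma-\lambda_{M+1}\mathrm{Id})_+$. Then
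$$
\Sigma\preceq\Sigma_++\lambda_{M+1}\mathrm{Id},\qquad\sum_{i\le M}\lambda_i=\operatorname{tr}\Sigma_++M\lambda_{M+1}.
$$
Hence (2) gives $\operatorname{tr}(\Sigma_+P_{S^\perp})\le2\varepsilon'$. Since $(\lambda_m-\lambda_{M+1})P_m\preceq\Sigma_+$, we obtain
$$
\mathbb E|P_mP_{S^\perp}u|^2\le\operatorname{tr}(\Sigma_+P_{S^\perp})+\lambda_{M+1}\operatorname{tr}(P_mP_{S^\perp})\le2\varepsilon'/\gamma .
$$

Let $r=P_Su-Af$. If $|r|>2/\tau$, then $H_\tau(r)\ge1$, so such inputs in $\mathcal X_0$ have probability at most $\varepsilon'$. Otherwise, $|r|^2\le4\tau^{-2}H_\tau(r)$. Let $\mathcal X'$ be the intersection, over the two models, of the sets $\mathcal X_0\cap\{|r|\le2/\tau\}$. Its complement has probability at most $2\varepsilon+6\delta$.

On $\mathcal X'$, use $P_mu-P_mAf=P_mP_{S^\perp}u+P_mr$. Off it, use $|u|^2\le B$. This gives
$$
\mathbb E|P_mu-\mathbf 1_{\mathcal X'}P_mAf|^2\le\frac{4\varepsilon'}\gamma+\frac{8\varepsilon'}{\tau^2}+B(2\varepsilon+6\delta)\le\mathcal E ,
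$$
which is the first claim, with decoder $P_mA$.

Let $Q$ project $L^2(\mu)$ onto the span of $\mathbf 1_{\mathcal X'}$ and the coordinates of $\mathbf 1_{\mathcal X'}f$. Define $Q'$ likewise. The nonzero singular values of $QQ'$ are $1$ and the nonzero canonical correlations conditional on $\mathcal X'$.

The normalized principal components $z_i=u_i/\sqrt{\lambda_i}$, for $i\le m$, are orthonormal in $L^2(\mu)$. By the first claim, $\sum_i\|z_i-Qz_i\|^2\le\mathcal E/\lambda_m$, and the same holds for $Q'$. For every unit vector $z$,
$$
\langle Qz,Q'z\rangle\ge1-\tfrac32\big(\|z-Qz\|^2+\|z-Q'z\|^2\big).
$$
The trace norm of $QQ'$ is therefore at least $m-3\mathcal E/\lambda_m$. Subtract $1$ and divide by $M$. ∎

**Proof of Corollary 4.6.** The model is $\varepsilon$-optimal, $u=\theta$, and $\sum_{i\le M}\lambda_i=\mathbb E|\theta|^2$. As a function of $|r|^2$, the loss $H_\tau(r)$ has slope at most $\frac14$. Since $Af\in S$,
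$$
H_\tau(\theta-Af)\le H_\tau(P_S\theta-Af)+\tfrac14|P_{S^\perp}\theta|^2 .
$$
Integrate over $\mathcal X_0$ and apply (2). ∎
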